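# Querying Guarded Fragments via Minimal Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over guarded theories of bounded width, acyclic Boolean conjunctive queries can be answered in single exponential time, while arbitrary ones need double exponential time. We determine the cost of every query graph, at each fixed width of at least five. Let $W_k(q)$ be the sum of $k^{|S|}$ over the minimal separators $S$ of the graph of $q$. We answer $q$ over loosely guarded theories of fixed width in time $2^{(m+W_{c+2}(q))^{O(1)}}$, where $m$ is the input size and $c$ is the number of constants in the theory and the query. From width five on, we match this bound, up to a polynomial in the exponent, for every individual query without self-joins and constants. At these widths, an arbitrary class of query graphs admits ExpTime query answering exactly when its minimal separators have bounded size. If theories and queries have no constants, the criterion is that the minimal separators are polynomially many and of logarithmic size.

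The method also classifies the containment of Datalog programs in unions of Boolean conjunctive queries, without constants but with self-joins and unbounded arity. Each union has a separator number $s$. For a fixed union with $s\ge1$, containment is decidable in time $2^{O(m^s\log m)}$, and not in time $2^{O(m^{s-\delta})}$ for any $\delta>0$. All our lower bounds are unconditional.

## 1. Introduction

A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms. Given a BCQ $q$, a theory $\Sigma$ and a database $\mathcal D$, query answering asks whether $\Sigma\cup\mathcal D\models q$. We consider theories in the guarded fragment (GF) [1] and the loosely guarded fragment (LGF) [16]. If the width of formulas is bounded, satisfiability in these fragments is in ExpTime [6, 11]. Query answering, however, is 2ExpTime-complete [2, 14]. The second exponential is therefore caused by the query, and we ask which queries cause it.

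Zheng and Schmidt [17] treat the negated query as a clause and decompose it using fresh predicate symbols, called *definers*. Their separation rule **Sep** turns an acyclic query clause into a few guarded clauses. For a cyclic clause they use top-variable resolution and introduce further definers during the derivation. They ask whether such rules, or new ones, can recognise tractable queries beyond the acyclic ones, and they point to the structural classifications known for query evaluation [13, 15].

We give a structural classification for query answering over guarded theories. Treewidth turns out to be the wrong measure. At any fixed width of at least five, queries shaped as complete graphs can be answered in ExpTime, yet deleting one edge makes the problem 2ExpTime-complete. The right measure counts the *minimal separators* of the query graph, weighted by their sizes.

Minimal separators have two roles in our proofs. For the upper bound, we introduce a rule **M-Sep** that separates a query clause along all of them at once. In a tree-like model, the resulting clauses need only be checked inside single bags, so no later renaming is needed. For the lower bound, we use labelled minimal separators as the addresses of tape cells. The given query then tests whether two cells have the same address. Thus every query without self-joins and constants lets a guarded theory simulate an alternating machine whose space is, up to polynomial factors, the number of these addresses.

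### Contributions

1. For every fixed width, the procedure **Q-Min** answers unions of BCQs over LGF in time $2^{(m+W_{c+2}(q))^{O(1)}}$ (Theorem 4.1).
2. For every fixed width of at least five, no algorithm is essentially faster on any self-join-free, constant-free BCQ, even over GF (Theorem 5.1). This yields ExpTime criteria for arbitrary classes of query graphs, which need not be closed under any operation or be recursively enumerable (Corollary 5.2).
3. For constant-free Datalog programs and unions of BCQs, we find the exact exponent of containment in each fixed union with separator number at least one. We also find all classes of unions for which containment is in ExpTime (Theorem 6.1).

### Related Work

Bárány, Gottlob and Otto [2] replace a query by an exponential union of acyclic queries, and obtain ExpTime for acyclic queries of bounded arity. Bounded treewidth does not lower the complexity [5]. Saturation-based procedures are given in [17, 18]. Datalog containment in unions of conjunctive queries is 2ExpTime-complete [8]. Barceló, Romero and Vardi [3] show that it is in ExpTime for acyclic queries in which any two atoms share boundedly many variables. Bounded intersection width [10] and bounded conjunctive width [9] give ExpTime bounds for related dynamic logics. These results give sufficient conditions, or hardness for particular families. Ours give conditions that are necessary and sufficient.

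We use several known ideas. The elimination procedure follows Grädel [11]. Lemma A.1 is a variant of the decomposition along minimal separators of Bouchitté and Todinca [4]. Letting a query detect copying errors between configurations goes back to [8, 14], where the query is designed for the reduction; here it is prescribed. The use of cores in Section 6 follows Grohe [12].

## 2. Preliminaries

Signatures contain predicate symbols and constants only. A BCQ is identified with its set of atoms, and contains no equality. It is *self-join-free* if no predicate occurs in two of its atoms. Its negation is a *query clause*. A *union* is a finite disjunction of BCQs, called its *members*. A *match* is an assignment that satisfies all atoms of some member. A database is a finite set of ground atoms.

LGF is built from atoms by Boolean connectives and the quantifications $\forall\bar x(\Delta\to F)$ and $\exists\bar x(\Delta\land F)$. Here $\Delta$ is a conjunction of atoms that contains $\bar x$ and the free variables of $F$, and each variable of $\bar x$ shares an atom of $\Delta$ with each other variable of $\Delta$. In GF, $\Delta$ is a single atom. A *theory* is a finite set of sentences. Our upper bound allows equality in theories, and our lower bounds do not use it. An instance $(\Sigma,\mathcal D,q)$ has *width at most $r$* if all predicates have arity at most $r$ and all subformulas of $\Sigma$ have at most $r$ free variables.

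The *graph* $G(p)$ of a BCQ $p$ has the variables of $p$ as vertices. Two variables are adjacent if they occur in a common atom. For a set $K$ of vertices, $N(K)$ is the set of vertices outside $K$ with a neighbour in $K$.

**Definition 2.1.** A component $K$ of $G-S$ is *full* if $N(K)=S$. The set $S$ is a *minimal separator* of $G$ if $G-S$ has at least two full components. We put
$$W_k(G)=\sum_{S\text{ a minimal separator of }G}k^{|S|}.$$
For a union $q$, $W_k(q)$ is the sum of $W_k(G(p))$ over its members $p$.

A *tree decomposition* of a structure is a possibly infinite tree whose nodes carry sets of elements, called *bags*. The arguments of each true atom lie in some bag, and the nodes containing a given element form a non-empty subtree. We use the *Helly property*: finitely many pairwise intersecting subtrees of a tree have a common node.

A problem restricted to a class of instances is *in ExpTime* if some algorithm solves every instance of size $m$ from that class in time $2^{m^{O(1)}}$. The algorithm need not recognise the class.

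## 3. From query clauses to Horn clauses

Let $p$ be a BCQ. A *piece* of $p$ is a component of $G(p)$, or a full component of a minimal separator of $G(p)$. Each piece $K$ receives a definer $d_K$, whose arguments are the variables of $N(K)$ in a fixed order.

**Definition 3.1 (M-Sep).** The rule **M-Sep** replaces the query clause $\lnot p$ by the following Horn clauses.

1. Let $K$ be a piece, and let $X\subseteq K$ be non-empty and such that the components $K_1,\dots,K_t$ of $K\setminus X$ are all pieces, where $t\ge0$. Let $A_1,\dots,A_j$ be the atoms of $p$ that have a variable in $X$ and all variables in $X\cup N(K)$. The clause $C_{K,X}$ is
$$d_K(N(K))\lor\lnot A_1\lor\dots\lor\lnot A_j\lor\lnot d_{K_1}(N(K_1))\lor\dots\lor\lnot d_{K_t}(N(K_t)).$$
2. The ground clause $C_p$ consists of $\lnot d_K$ for each component $K$ of $G(p)$, and $\lnot A$ for each ground atom $A$ of $p$.

For a union $q$, let $H(q)$ collect these clauses for all members, using separate definers for each member.

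**Example 1.** The clause $\lnot Ax_1x_2\lor\lnot Bx_2x_3\lor\lnot Cx_3x_4\lor\lnot Dx_4x_1$ has the minimal separators $\{x_1,x_3\}$ and $\{x_2,x_4\}$. Let $V$ be its set of variables. The first separator gives
$$d_{\{x_2\}}x_1x_3\lor\lnot Ax_1x_2\lor\lnot Bx_2x_3,\qquad d_{\{x_4\}}x_1x_3\lor\lnot Cx_3x_4\lor\lnot Dx_4x_1,$$
$$d_V\lor\lnot d_{\{x_2\}}x_1x_3\lor\lnot d_{\{x_4\}}x_1x_3.$$
Together with $\lnot d_V$, these clauses imply the query clause. However, their instances inside bags miss a match whose values for $x_1$ and $x_3$ share no bag. The clauses for the second separator detect that match.

The set $H(q)$ is computable in time $2^{|q|^{O(1)}}$ by exhaustive search. What matters is the number of its ground definer atoms. Over $\lambda$ elements, this number is at most
$$|q|\,(1+W_\lambda(q)).\tag{1}$$

The following theorem is proved in Appendix A.

**Theorem 3.2.** Let $q$ be a union of BCQs.

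1. Every structure in which $q$ has no match can be expanded to a model of $H(q)$.
2. Let $\mathfrak M$ have a tree decomposition in which every bag contains the constants of $q$ and induces a model of $H(q)$. Then $q$ has no match in $\mathfrak M$.

## 4. Querying GF and LGF

Fix the width $r$. By structural transformation (Lemma B.1), we may assume that $\Sigma$ consists of sentences of two forms:

- **(U)** universally closed clauses in which any two variables occur together in a negative literal;
- **(E)** sentences $\forall\bar x\,(P(\bar x)\to\exists\bar y\,P'(\bar x,\bar y))$ with at most $r$ variables.

Let $\mathcal C$ be the set of constants in $\Sigma$ and $q$. A *mosaic* is a model of the (U)-clauses and of $H(q)$ whose domain consists of $\mathcal C$ and at most $r$ further elements. It may be empty. A *root* is a model of the (U)-clauses, $H(q)$ and $\mathcal D$ whose domain is the set of all constants of the instance. If the instance has no constants, we add a dummy database constant.

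A *demand* of a mosaic or root $\mathfrak M$ is an (E)-sentence together with a tuple $\bar a$ such that $\mathfrak M\models P(\bar a)$. A mosaic $\mathfrak M'$ *answers* it if there is an embedding $f$ of the substructure on $\mathcal C\cup\bar a$ into $\mathfrak M'$ that fixes $\mathcal C$ and satisfies $\mathfrak M'\models\exists\bar y\,P'(f(\bar a),\bar y)$.

> **Algorithm 1: Query answering procedure Q-Min**
>
> 1. Transform $\Sigma$ into (U)- and (E)-sentences, and compute $H(q)$ by **M-Sep**.
> 2. For each way of identifying constants of the instance:
>    - Let $\mathcal M$ be the set of all mosaics, up to isomorphism.
>    - While some mosaic has a demand that is not answered in $\mathcal M$, delete it.
>    - If all demands of some root are answered in $\mathcal M$, return 'No'.
> 3. Return 'Yes'.

When constants are identified, a representative is chosen from $\mathcal C$ whenever possible. There are too many roots to list within our time bound. Appendix B avoids this by using that $H(q)$ is Horn.

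**Theorem 4.1.** Fix $r$. Let $\Sigma$ be a loosely guarded theory, $\mathcal D$ a database and $q$ a union of BCQs, of total size $m$ and width at most $r$. Let $c$ be the number of constants in $\Sigma$ and $q$. Then **Q-Min** decides $\Sigma\cup\mathcal D\models q$ in time
$$2^{(m+W_{c+2}(q))^{O(1)}},$$
where the hidden constant depends only on $r$.

Constants that occur only in $\mathcal D$ do not count towards $c$.

## 5. Q-Min is essentially optimal from width five

Let $q$ be self-join-free, and let $S$ be a minimal separator with full components $A$ and $B$. A guarded theory can provide an element $a$ to which all of $A$ can be mapped, on condition that $S$ is mapped in a prescribed way $\sigma$ to constants and to two shared elements, called *hubs*. We regard $a$ as a tape cell with address $(S,\sigma)$. A cell $b$ of the next configuration offers the same for $B$. If the two addresses agree, the partial matches combine into a match of $q$.

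Different separators could also combine into a match. To exclude this, we fix two variables $x\in A$ and $y\in B$, and the size of $A$. For a query with $n$ variables, this loses a factor of at most $n^3$. A match then forces the $x$-side of one separator to be contained in the $x$-side of the other, so the two are equal. The query has become an equality test on addresses. Appendix C gives the simulation and a diagonal argument, which yield the following bound.

**Theorem 5.1.** Fix $r\ge5$. For every algorithm $\mathbb A$ there is a constant $\gamma$ with the following property. Let $q$ be any self-join-free, constant-free BCQ of arity at most $r$, let $c\ge0$, and put $\mu=(|q|+c+2)^\gamma$. Then there is an equality-free guarded sentence $\Sigma$, of width at most $r$, of size at most $\mu$ and with at most $c$ constants, such that $\mathbb A$ does not correctly decide $\Sigma\models q$ in fewer than
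$$2^{\lfloor W_{c+2}(q)/\mu\rfloor}$$
steps.

**Corollary 5.2.** Fix $r\ge5$ and any class $\mathcal G$ of graphs. Consider BCQ answering over GF, or over LGF, for instances of width at most $r$ with $G(q)\in\mathcal G$.

1. The problem is in ExpTime if and only if the minimal separators of the graphs in $\mathcal G$ have bounded size.
2. Without constants in $\Sigma$ and $q$, it is in ExpTime if and only if the $n$-vertex graphs in $\mathcal G$ have $n^{O(1)}$ minimal separators, all of size $O(\log n)$.
3. Suppose $\mathcal G$ is closed under vertex deletion and edge contraction. If $\mathcal G$ contains all graphs $K_{2,t}$, or all complete graphs minus an edge, the problem is 2ExpTime-complete. Otherwise it is in ExpTime. This holds with and without constants.

**Example 2.** Let $r\ge 5$.

- A minimal separator of size $t$ yields a $K_{2,t}$ minor. Hence cycles, outerplanar graphs, and all classes excluding some $K_{2,t}$ as a minor are in ExpTime.
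- Complete graphs have no minimal separators, so they are in ExpTime.
- The graphs $K_{2,t}$ with a pendant path of $2^t$ vertices are in ExpTime without constants, but not with constants.
- Join two vertices by $t\ge2$ disjoint paths, each with $2^t$ inner vertices. The minimal separators have size at most $t$, and there are at least $2^{t^2}$ of them. This class is solvable in time $2^{m^{O(\log m)}}$, but is not in ExpTime even without constants.

## 6. Handling Datalog programs

In this section programs and queries are Boolean and constant-free. Self-joins and arbitrary arities are allowed. A Datalog program $\Pi$ is *contained* in a union $q$ over extensional predicates, written $\Pi\subseteq q$, if $q$ has a match in every database from which $\Pi$ derives its nullary goal.

A BCQ is a *core* if all its endomorphisms are automorphisms. A union is *condensed* if its members are cores and no member maps homomorphically to another. Every union has an equivalent condensed form, which is unique up to renaming and computable in exponential time.

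The *padding* $p^+$ of a BCQ $p$ gives every atom one more argument, filled with a variable that occurs nowhere else. The *separator number* $\mathrm{sep}(q)$ is the largest size of a minimal separator of $G(p^+)$, over the members $p$ of the condensed form of $q$. It is $0$ if there is no such separator. For example, $R(x_1,\dots,x_s)\land R'(x_1,\dots,x_s)$ has separator number $s$. Directed cycles and transitive tournaments on at least three vertices have separator number $2$.

The proof of the next theorem is in Appendix D.

**Theorem 6.1.** Consider constant-free Boolean Datalog programs $\Pi$ and constant-free unions $q$ of BCQs. Let $m$ be the input size.

1. Fix $q$ with $s=\mathrm{sep}(q)\ge1$. Then $\Pi\subseteq q$ is decidable in time $2^{O(m^s\log m)}$, and is not decidable in time $2^{O(m^{s-\delta})}$ for any $\delta>0$.
2. For any class $\mathcal Q$ of unions, deciding $\Pi\subseteq q$ with $q\in\mathcal Q$ is in ExpTime if and only if $\mathrm{sep}$ is bounded on $\mathcal Q$.

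## 7. Discussions and open problems

Separating along all minimal separators gives a fixed stock of definers that suffices for every tree-like model. Theorem 5.1 holds for all algorithms. Hence, on the queries and widths that it covers, no ordering, selection function or renaming strategy can improve the exponent of **Q-Min** by more than a polynomial in the worst case.

Three questions are not settled here. i) The lower bound uses formulas of width five, and we make no optimality claim for smaller widths. ii) For guarded theories we classify query graphs and individual self-join-free queries. A particular query with self-joins may be easier than its graph, and the argument of Section 6 does not transfer because it needs unbounded width. iii) **Q-Min** is an elimination procedure. We have not analysed a resolution prover running on the output of **M-Sep**.

## Appendix A. Section 3: From query clauses to Horn clauses

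Let $G$ be the graph of a BCQ and $T$ a finite tree. Suppose each vertex $x$ is assigned a non-empty subtree $T_x$, and adjacent vertices have intersecting subtrees. Call a set $Z$ of vertices *local* if some node lies in $T_x$ for all $x\in Z$.

**Lemma A.1.** Let $K$ be a piece such that $N(K)$ is local. There is a non-empty $X\subseteq K$ such that $X\cup N(K)$ is local and every component of $K\setminus X$ is a piece.

*Proof.* Put $S=N(K)$ and $T_S=\bigcap_{z\in S}T_z$, with $T_\emptyset=T$. For $t\in T_S$ let $X_t=\{x\in K: t\in T_x\}$, so that $S\cup X_t$ is local. Call a non-empty connected subset of $K$ *heavy* if every vertex of $S$ has a neighbour in it. The set $K$ is heavy.

Any component $K'$ of $K\setminus X$ satisfies $N(K')\subseteq S\cup X$ and is a full component of $N(K')$. So it suffices to find a second full component of $N(K')$.

*Case 1: for some $t\in T_S$, no component of $K\setminus X_t$ is heavy.* Choose an inclusion-minimal $X\subseteq X_t$ such that $K\setminus X$ has no heavy component. Then $X\neq\emptyset$.

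Let $K'$ be a component of $K\setminus X$. Some $z\in S$ has no neighbour in $K'$. In particular $S\ne\emptyset$, so $S$ has a full component $B\ne K$. Let $F$ be the component of $G-N(K')$ containing $z$. Then $F\ne K'$ and $B\subseteq F$. Hence every vertex of $N(K')\cap S$ has a neighbour in $F$.

Now let $x\in N(K')\cap X$. By minimality, the component of $K\setminus(X\setminus\{x\})$ containing $x$ is heavy. Thus $z$ is adjacent to $x$, or to a component $K''$ of $K\setminus X$ that is adjacent to $x$. In the latter case $K''\neq K'$ and $K''\subseteq F$. In both cases $x$ has a neighbour in $F$. So $F$ is full.

*Case 2: for every $t\in T_S$, some component $K_t$ of $K\setminus X_t$ is heavy.* The set $U_t=\bigcup_{x\in K_t}T_x$ is a subtree that avoids $t$. It meets $T_z$ for each $z\in S$, so it meets $T_S$ by the Helly property. Let $t$ point to its neighbour in the direction of $U_t$. This neighbour lies in $T_S$. As $T_S$ is a finite tree, two adjacent nodes $t,t'$ point to each other.

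The subtrees $U_t$ and $U_{t'}$ lie on opposite sides of the edge $tt'$. Hence $X_t\cap X_{t'}$ is disjoint from $K_t$ and $K_{t'}$, and meets every path between them inside $K$. Let $X$ be an inclusion-minimal subset of $X_t\cap X_{t'}$ meeting all these paths. It is non-empty because $K$ is connected.

Let $F_1\neq F_2$ be the components of $K\setminus X$ containing $K_t$ and $K_{t'}$. By minimality and heaviness, every vertex of $S\cup X$ has neighbours in both. Given a component $K'$ of $K\setminus X$, choose $F_i\ne K'$. The component of $G-N(K')$ containing $F_i$ is a second full component. ∎

*Proof of Theorem 3.2.* 1. Let $d_K(\bar a)$ hold if the assignment $N(K)\mapsto\bar a$ extends to $K$ so as to satisfy all atoms with a variable in $K$.

Consider a clause $C_{K,X}$. An atom with a variable in $K$ is either one of $A_1,\dots,A_j$, or has a variable in some $K_i$ and all its variables in $K_i\cup N(K_i)$. The sets $K_i$ are disjoint, so witnesses for the $d_{K_i}$ combine into a witness for $d_K$. Thus $C_{K,X}$ holds. In the same way, a violation of $C_p$ would give a match of $p$.

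2. Suppose $h$ is a match of a member $p$. Choose a finite subtree $T$ of the decomposition that contains a bag for the image of each atom of $p$. Let $T_x$ consist of the nodes of $T$ whose bags contain $h(x)$.

We claim that $d_K(h(N(K)))$ holds for every piece $K$ with $N(K)$ local. We use induction on $|K|$. Take $X$ from Lemma A.1. The components of $K\setminus X$ are smaller pieces with local neighbourhoods, so their definer atoms hold under $h$. The variables of $C_{K,X}$ are mapped into one bag, where the clause holds. This proves the claim.

The claim applies to the components of $G(p)$, whose neighbourhoods are empty. Hence $C_p$ is false in every bag, a contradiction. ∎

## Appendix B. Section 4: Querying GF and LGF

**Lemma B.1** (cf. [11]). A loosely guarded theory of width at most $r$ can be transformed in polynomial time into (U)- and (E)-sentences of width at most $r$ whose models, restricted to the original signature, are exactly the models of the theory.

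*Proof.* Pass to negation normal form. Introduce a predicate $P_F$ on the free variables of each subformula $F$, and assert $P_F$ for each sentence $F$ of the theory. Add:

- $\lnot P_F\lor F$, if $F$ is a literal;
- $\lnot P_F\lor P_{F_1}$ and $\lnot P_F\lor P_{F_2}$, if $F=F_1\land F_2$;
- $\lnot P_F\lor P_{F_1}\lor P_{F_2}$, if $F=F_1\lor F_2$;
- $\lnot P_F\lor\lnot\Delta\lor P_{F_1}$, if $F=\forall\bar x(\Delta\to F_1)$;
- $P_F\to\exists\bar x\,P_{\Delta\land F_1}$, if $F=\exists\bar x(\Delta\land F_1)$.

Two free variables of $F$ occur together in $\lnot P_F$. Any other pair of variables occurs together in an atom of $\Delta$. By induction, $P_F$ implies $F$ in every model of these sentences. Conversely, interpreting $P_F$ as $F$ satisfies them. ∎

**Lemma B.2.** **Q-Min** returns 'No' if and only if $\Sigma\cup\mathcal D\not\models q$.

*Proof.* Take a model of $\Sigma\cup\mathcal D$ without a match, and identify the constants that it identifies. Expand it by Theorem 3.2(1). Universal sentences hold in substructures. So the substructure on all constants is a root, and the substructures on $\mathcal C$ and at most $r$ further elements are mosaics. These mosaics answer each other's demands and those of the root. None of them is deleted, and the answer is 'No'.

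Conversely, suppose the answer is 'No'. We build a tree, starting from the root found. For every demand of a node, with tuple $\bar a$, attach a copy of a surviving mosaic that answers it. The copy shares $\mathcal C\cup\bar a$ with its parent, and its other elements are new. Let $\mathfrak M$ be the union of all nodes.

The tree is a tree decomposition of $\mathfrak M$. Adjacent nodes agree on their common elements, so each bag induces exactly the structure placed at its node. The database and the (E)-sentences hold by construction.

Suppose an assignment falsifies a (U)-clause. Then any two of its values are equal or occur in a common true atom. By the Helly property they all lie in one bag, where the clause holds. This is a contradiction, so $\mathfrak M\models\Sigma\cup\mathcal D$. By Theorem 3.2(2), $q$ has no match in $\mathfrak M$. ∎

*Proof of Theorem 4.1.* It remains to bound the time. There are $2^{m^{O(1)}}$ identifications of constants. A mosaic has at most $\lambda=c+r$ elements. Since $\lambda\le(c+2)^r$, we have $W_\lambda(q)\le W_{c+2}(q)^r$. By (1), a mosaic is described by $b=(m+W_{c+2}(q))^{O(1)}$ truth values. The clauses have $2^{m^{O(1)}}$ ground instances. So the mosaics can be listed and eliminated within the stated time.

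The *profile* of a root is its restriction to the atoms with at most $r$ distinct arguments outside $\mathcal C$. It consists of at most $m^{O(1)}b$ truth values, and omits only definer atoms of $H(q)$. It determines the demands of the root and the mosaics that answer them.

We therefore list candidate profiles instead of roots. A candidate extends to a root if and only if it satisfies $\mathcal D$ and the (U)-clauses, and is consistent with the ground instances of $H(q)$. The last test is propositional Horn satisfiability on an input of size $2^{m^{O(1)}}$. ∎

## Appendix C. Section 5: Q-Min is essentially optimal from width five

Our alternating machines have one tape. Each state is existential, universal, accepting or rejecting. A non-halting configuration has two successors, given by moves $1$ and $2$. A machine *accepts $w$ in space $t$* if it has a finite accepting computation tree that uses at most $t$ cells. We use the standard simulation of deterministic time by alternating space.

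**Proposition C.1** (Chandra, Kozen and Stockmeyer [7]). For every deterministic machine $P$ there are an alternating machine $M$ with the same language and a constant $\kappa$ such that:

1. if $P$ accepts a non-empty word $w$ in $T$ steps, then $M$ accepts $w$ in space $\kappa(|w|+\log T)$;
2. every computation path of $M$ that starts in an initial configuration and uses bounded space is finite.

The machine $M$ guesses the halting time in binary, and verifies entries of the computation table of $P$ backwards in time. Property 2 holds because guessing uses new cells and verification decreases the time counter. We call machines with property 2 *well-founded*.

### Runs and clashes

Write the configurations of $M$ as words over an alphabet of $g$ symbols. Given $L$, the *code* of a configuration with $\lfloor L/g\rfloor$ cells is the following word of $L$ bits. Each symbol becomes a block of $g$ bits with a single $1$ identifying it, and the remaining fewer than $g$ bits are $0$. All codes of length $L$ contain the same number of ones.

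For $j\in\{0,1,2\}$ and $\theta\in\{\exists,\forall,\mathrm{acc}\}$, let $\mathcal A_{j,\theta}$ be a finite automaton that reads two bit strings *old* and *new* in parallel. It accepts if *new* codes a configuration of type $\theta$ and

- for $j=0$, this is the initial configuration on $w$;
- for $j=1,2$, *old* codes a configuration from which move $j$ leads to this one.

A move can be checked through a window of three cells. So these automata do not depend on $L$, and are computable in time polynomial in $|M|+|w|$. We give them disjoint state sets.

An *$L$-run* is a possibly infinite tree of *frames*. Each frame $F$ has a kind $(j,\theta)$ and words $\mathrm{old}_F,\mathrm{new}_F\in\{0,1\}^L$ accepted by $\mathcal A_{j,\theta}$. The first frame has $j=0$. A frame of type $\exists$ has one child, with $j=1$ or $j=2$. A frame of type $\forall$ has two children, with $j=1$ and $j=2$. A frame of type acc has none.

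A *clash* is a frame $F$, a child $F'$ and a position $i$ with $\mathrm{new}_F[i]=1$ and $\mathrm{old}_{F'}[i]=0$.

**Lemma C.2.** Let $M$ be well-founded. A clash-free $L$-run exists if and only if $M$ accepts $w$ in space $\lfloor L/g\rfloor$. Every clash-free $L$-run is finite.

*Proof.* An accepting computation tree gives a run with $\mathrm{old}_{F'}=\mathrm{new}_F$ for every child $F'$ of $F$. Conversely, in a clash-free run $\mathrm{new}_F\le\mathrm{old}_{F'}$ holds bitwise. Both words are codes, so they are equal. The run is thus a computation tree in bounded space. It is finite by König's lemma, and its leaves are accepting. ∎

### The guarded theory

Let $q$ be a self-join-free, constant-free BCQ of arity at most $r$ with $n\ge 1$ variables, and put $k=c+2$. Fix a triple $(x,y,\ell)$, where $x,y$ are variables of $q$ and $1\le\ell\le n$. An *address* for this triple is a pair $(S,\sigma)$ such that

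- $x$ and $y$ lie in distinct full components $A$ and $B$ of $G(q)-S$, and $|A|=\ell$;
- $\sigma:S\to\{1,\dots,k\}$ takes both of the values $1$ and $2$.

Let $L^*$ be the largest number of addresses of a triple. A minimal separator $S$ with $|S|\ge2$ gives at least $k^{|S|-2}$ addresses for some triple. The smaller separators contribute at most $nk+1$ to $W_k(q)$. Hence
$$L^*\ge\frac{W_k(q)}{k^2n^3}-1.\tag{2}$$

**Lemma C.3.** Fix $r\ge5$. From $M$, $w$, $q$ and $c$ in unary, one can compute in polynomial time an equality-free guarded sentence $\Sigma$ of width at most $r$ with at most $c$ constants such that, if $M$ is well-founded,
$$\Sigma\not\models q\iff M\text{ accepts }w\text{ in space }\lfloor L^*/g\rfloor.$$

*Proof.* For each triple, with $L$ addresses say, we construct a sentence that has a model without a match if and only if a clash-free $L$-run exists. By Lemma C.2, we can then take $\Sigma$ to be the disjunction of these sentences.

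*Construction.* Write a pair $(S,\sigma)$ as a string of $d=n\lceil\log(k+1)\rceil$ bits, using the value $0$ for variables outside $S$. A circuit, constructible in polynomial time, decides whether a string is an address. If it is, the circuit also outputs, for each variable $z$ and each $i$, whether $z\in A$, whether $z\in B$, and whether $\sigma(z)=i$. We use a unary predicate for each gate. The input gates are $\mathrm{Bit}_1,\dots,\mathrm{Bit}_d$, and the gate $\mathrm{Valid}$ recognises addresses.

A frame is represented by three hubs $\bar u=u_1u_2u_3$ and a complete binary tree of depth $d$, whose leaves are called *cells*. The valid cells, from left to right, are the $L$ positions. The constants are $e_3,\dots,e_k$. The sentence is the conjunction of the following formulas. Each implication is universally closed and guarded by its left-hand side.

(a) $\exists\bar u\,a\ \mathrm{Frame}_0(\bar u,a)$.

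(b) $\mathrm{Frame}_j(\bar u,a)\to\bigvee_{\theta,\alpha,\beta}\big(\mathrm{Node}_{0,\alpha,\beta}(\bar u,a)\land\mathrm{Next}_\theta\big)$, where $\alpha$ and $\beta$ range over the initial and final states of $\mathcal A_{j,\theta}$, respectively. Here $\mathrm{Next}_{\mathrm{acc}}=\top$, $\mathrm{Next}_\exists=E_1\lor E_2$ and $\mathrm{Next}_\forall=E_1\land E_2$, where $E_i$ is $\exists u\,a'\,\mathrm{Frame}_i(u_2,u_3,u,a')$.

(c) For $i<d$,
$$\mathrm{Node}_{i,\alpha,\beta}(\bar u,a)\to\bigvee_{\xi}\big(D_{0,\alpha,\xi}\land D_{1,\xi,\beta}\big),$$
where $\xi$ ranges over states and $D_{b,\alpha',\beta'}$ is $\exists a'\big(\mathrm{Child}_{i+1,b}(\bar u,a,a')\land\mathrm{Node}_{i+1,\alpha',\beta'}(\bar u,a')\big)$.

(d) $\mathrm{Child}_{i,b}(\bar u,a,a')$ implies that $\mathrm{Bit}_i(a')$ has truth value $b$, and that $a$ and $a'$ agree on $\mathrm{Bit}_1,\dots,\mathrm{Bit}_{i-1}$.

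(e) $\mathrm{Node}_{d,\alpha,\beta}(\bar u,a)$ implies $\mathrm{Cell}(\bar u,a)$, the gate equations on $a$, and the following condition. If $\mathrm{Valid}(a)$ holds, there is a transition from $\alpha$ to $\beta$ on the truth values of $\mathrm{Old}(a)$ and $\mathrm{New}(a)$. Otherwise $\alpha=\beta$.

(f) $\mathrm{Cell}(\bar u,a)$ implies the following if $a$ is valid, with address $(S,\sigma)$, and $\mathrm{New}(a)$ holds. Every atom of $q$ with a variable in $A$ is true under the map that sends $A$ to $a$, and each $z\in S$ to entry $\sigma(z)$ of $(u_2,u_3,e_3,\dots,e_k)$.

(g) $\mathrm{Cell}(\bar u,a)$ implies the following if $a$ is valid, with address $(S,\sigma)$, and $\mathrm{Old}(a)$ fails. Every atom of $q$ with a variable in $B$ is true under the map that sends $B$ to $a$, and each $z\in S$ to entry $\sigma(z)$ of $(u_1,u_2,e_3,\dots,e_k)$.

(h) $\mathrm{Frame}_j(\bar u,a)$ implies that every atom of $q$ containing neither $x$ nor $y$ is true under every map into $\{u_2,u_3,e_3,\dots,e_k\}$.

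In (f) and (g), we write one implication for each atom and each possible image of its variables, conditioned on the output gates. So (f)–(h) need $O((k+1)^r)$ implications per atom. No subformula has more than five free variables.

*From a model to a run.* Take a model without a match. Choosing witnesses for (a)–(c) gives a tree of frames, each with a binary tree of depth $d$. The witnesses need not be distinct. By (d), the bits of each cell spell its path from the top of its tree. By (b), (c) and (e), the values of Old and New on the valid cells are accepted by the relevant automaton. So the frames form an $L$-run.

Suppose there is a clash at the address $(S,\sigma)$, between a cell $a$ with hubs $u_1u_2u_3$ and a cell $b$ with hubs $u_2u_3u_4$. Send $A$ to $a$ and $B$ to $b$. Send $S$ into $(u_2,u_3,e_3,\dots,e_k)$ according to $\sigma$, and all other variables to $u_2$. Atoms that meet $A$ hold by (f), atoms that meet $B$ hold by (g), and all others hold by (h). This is a match, a contradiction.

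*From a run to a model.* Take a clash-free $L$-run. Use distinct elements for the constants and for the nodes of all binary trees. Give the first frame three new hubs. Give every other frame the last two hubs of its parent, followed by one new hub. Interpret the auxiliary predicates as described, using accepting runs of the automata. Let the predicates of $q$ contain only the facts required by (f)–(h). Then (a)–(h) hold.

Suppose $h$ is a match. Since $q$ is self-join-free, each atom is mapped to a fact that was created for that same atom. Facts for an atom containing $x$ are not created by (h). They are not created by (g) either, since $x\notin B\cup S$ for every address. Hence $h(x)$ is a valid cell $a$ with $\mathrm{New}(a)$. Let $F$ be its frame, and let $(S,\sigma)$ be its address, with components $A$ and $B$.

Let $z\in A$ satisfy $h(z)=a$, and consider an atom containing $z$. Its image contains $a$, so it was created by (f) or (g) for the cell $a$. Formula (g) puts $a$ only at positions of variables in $B$. Hence the fact comes from (f), and $h$ agrees on this atom with the map in (f). Since $A$ is connected and $N(A)=S$, it agrees with that map on all of $A\cup S$.

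Symmetrically, $h(y)$ is a valid cell $b$ with $\lnot\mathrm{Old}(b)$. Let $F'$ be its frame, and let $(S',\sigma')$ be its address, with components $A'$ and $B'$. Then $h$ agrees on $B'\cup S'$ with the map in (g) for $b$.

The set $A$ is mapped to a cell, while $S'$ is mapped to hubs and constants. So $A\cap S'=\emptyset$. As $A$ is connected and contains $x$, this gives $A\subseteq A'$. Both sets have size $\ell$. Hence $A=A'$ and $S=N(A)=S'$.

Both $\sigma$ and $\sigma'$ take the values $1$ and $2$. So the last two hubs of $F$ and the first two hubs of $F'$ form the same set. Every frame lists its hubs in order of creation, so they also agree in order. It follows that $\sigma=\sigma'$, and that the second hub of $F'$ is the third hub of $F$. The latter happens only if $F'$ is a child of $F$. Thus $a$ and $b$ form a clash, a contradiction. ∎

*Proof of Theorem 5.1.* We may assume that $q$ has a variable, since otherwise $W_{c+2}(q)=0$. Define a deterministic machine $P$ as follows. On input $w=\langle M',q,1^c\rangle$, it computes the sentence of Lemma C.3 for $M',w,q,c$. It runs $\mathbb A$ on this sentence and $q$, and accepts if $\mathbb A$ reports entailment. Let $M$ be obtained from $P$ by Proposition C.1.

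Given $q$ and $c$, put $w=\langle M,q,1^c\rangle$ and let $\Sigma$ be the sentence for $M,w,q,c$. Its size is polynomial in $|q|+c$. Suppose $\mathbb A$ decides $\Sigma\models q$ correctly in $T$ steps.

If $\Sigma\not\models q$, then $M$ accepts $w$. So $P$ accepts $w$, and $\mathbb A$ reported entailment, which is incorrect. Therefore $\Sigma\models q$, and $\mathbb A$ reports this. Then $P$ accepts $w$ in $(T+|w|)^{O(1)}$ steps, so $M$ accepts $w$ in space $O(|w|+\log T)$. By Lemma C.3, it does not accept in space $\lfloor L^*/g\rfloor$. Using (2), we obtain
$$\log T\ \ge\ \varepsilon\,\frac{W_k(q)}{k^2n^3}-O(|w|),$$
where $\varepsilon>0$ and the hidden constant depend only on $\mathbb A$ and $r$.

For sufficiently large $\gamma$, the right-hand side is at least $W_k(q)/\mu$ whenever $W_k(q)\ge\mu$. If $W_k(q)<\mu$, the claim is trivial. ∎

*Proof of Corollary 5.2.* The condition in item 1 gives $W_{c+2}(q)\le m^{O(1)}$. The condition in item 2 is equivalent to $W_2(G)\le n^{O(1)}$. Both upper bounds follow from Theorem 4.1.

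Conversely, suppose an ExpTime algorithm exists. For $G\in\mathcal G$ with $n$ vertices, take the self-join-free query with a unary atom for each vertex and a binary atom for each edge. Theorem 5.1 gives a constant $\gamma'$ such that
$$W_{c+2}(G)\le(n+c+2)^{\gamma'}$$
for all $G\in\mathcal G$ and all permitted $c$. Taking $c=0$ proves item 2. For item 1, fix $G$ and let $c$ grow. Every minimal separator then has size at most $\gamma'$.

For item 3, bounded separators give ExpTime by item 1. Suppose they are unbounded. Given a minimal separator $S$, contract two full components to single vertices and delete the other components. By Ramsey's theorem, a large $S$ contains a large independent set or a large clique. Hence $\mathcal G$ contains one of the two stated families.

Each family has, for every $t\ge1$, a graph with $t+2$ vertices and a minimal separator of size $t$. By (2), $L^*$ is then exponential in $t$, already for $c=0$. Proposition C.1 and Lemma C.3, with $t$ polynomial in $|w|$, reduce any 2ExpTime language to non-entailment. Membership follows from Theorem 4.1, since $W_k(G)\le(k+1)^n$. ∎

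## Appendix D. Section 6: Handling Datalog programs

An *expansion* of $\Pi$ is a finite tree of rule instances, in which variables may be identified. The top instance has the goal as its head. Each intensional body atom is the head of a child. Elements of a child that do not occur in its head are new. The extensional atoms form a database, and the tree is a tree decomposition of it.

We have $\Pi\subseteq q$ if and only if $q$ has a match in every expansion [8]. Indeed, $\Pi$ derives the goal from every expansion. Conversely, renaming apart a derivation from any database gives an expansion that maps homomorphically to that database.

We assume that $q$ is condensed, and write $q^+$ for the union of its padded members. We pad an expansion by giving each occurrence of an extensional atom a new element as an extra argument. This element lies only in the bag of that occurrence. Then $q$ has a match in an expansion if and only if $q^+$ has a match in its padding.

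**Lemma D.1.** Let $s=\mathrm{sep}(q)$. Containment is decidable in time $2^{m^{O(s+1)}}$. For fixed $q$ with $s\ge1$, it is decidable in time $2^{O(m^s\log m)}$.

*Proof.* Here a mosaic is a padded rule instance with a set of definer atoms over its elements, such that these atoms and its extensional atoms satisfy $H(q^+)$. We compute the least set of *realisable* mosaics closed under the following condition. A mosaic is realisable if each of its intensional body atoms is, up to renaming, the head of a realisable mosaic that has the same definer atoms on the elements of that head.

We claim that $\Pi\not\subseteq q$ if and only if some mosaic with the goal as its head is realisable. A padded expansion without a match yields such a mosaic, by Theorem 3.2(1) and induction from the leaves.

Conversely, such a mosaic unfolds to a padded expansion annotated with definer atoms. Adjacent nodes agree on shared definer atoms. An extensional atom lies inside only one bag, because of its padding element. So each bag induces exactly its mosaic, and Theorem 3.2(2) excludes a match.

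There are $2^{O(m\log m)}$ rule instances up to renaming, each with $O(m)$ elements. There are $|q^+|^{O(s+1)}$ definers, each of arity at most $s$. Testing a mosaic takes time $m^{O(|q|)}$. Both bounds follow. ∎

**Lemma D.2.** Fix $q$ with $s=\mathrm{sep}(q)\ge1$, and a well-founded machine $M$. For every non-empty word $w$ and every power of two $k\ge2$, one can construct, in time polynomial in $|w|+k$, a program $\Pi$ of size $O(|w|^b\,k\log^2k)$ such that
$$\Pi\not\subseteq q\iff M\text{ accepts }w\text{ in space }\lfloor k^s/g\rfloor.$$
The constant $b$ does not depend on $M$.

*Proof.* Choose a member $p$ and a minimal separator $S=\{z_1,\dots,z_s\}$ of $G(p^+)$, with full components $A$ and $B$. Every vertex of $S$ has two non-adjacent neighbours, so $S$ contains no padding variable. Let *Right* be the set of atoms of $p$ whose padding meets $B$, and let *Left* be the set of remaining atoms. The two sets share only variables of $S$.

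A frame has two tuples of hubs, $\bar u$ and $\bar v$. Each consists of $s$ lists of $k$ variables, one list for each $z_i$. We use the automata of Appendix C, and put $d=s\log k$. The program has the following rules.

1. $\mathrm{Goal}\leftarrow\mathrm{Frame}_0(\bar u)$.
2. $\mathrm{Frame}_j(\bar u)\leftarrow\mathrm{Node}_{0,\alpha,\beta}(\bar u,\bar v)\land\Phi$, for each $\theta$, initial state $\alpha$ and final state $\beta$ of $\mathcal A_{j,\theta}$. For $\theta=\mathrm{acc}$, $\Phi$ is empty. For $\theta=\forall$, it is $\mathrm{Frame}_1(\bar v)\land\mathrm{Frame}_2(\bar v)$. For $\theta=\exists$, there is one rule for each of these two atoms.
3. $\mathrm{Node}_{i,\alpha,\beta}(\bar u,\bar v)\leftarrow\mathrm{Node}_{i+1,\alpha,\xi}(\bar u',\bar v')\land\mathrm{Node}_{i+1,\xi,\beta}(\bar u'',\bar v'')$, for $i<d$ and all states $\alpha,\beta,\xi$. The lists get shorter as $i$ grows. Take the first variable of $S$ whose two lists are not yet singletons. The first body atom keeps the first halves of these two lists, and the second keeps the second halves. Both keep all other lists.
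4. $\mathrm{Node}_{d,\alpha,\beta}(u_1,\dots,u_s,v_1,\dots,v_s)\leftarrow\Psi$, for each transition from $\alpha$ to $\beta$. If its *new* bit is $1$, then $\Psi$ contains a copy of Left with $z_i$ replaced by $v_i$. If its *old* bit is $0$, then $\Psi$ contains a copy of Right with $z_i$ replaced by $u_i$. All other variables of these copies are new. For safety, $\Psi$ also applies a new unary extensional predicate to each head variable.

There are $O(|w|^{O(1)}\log k)$ rules, each with $O(k)$ occurrences of variables. The degree in $|w|$ does not depend on $M$. This gives the size bound.

No head repeats a variable. So every expansion is a homomorphic image of one without identifications, and it suffices to consider the latter. These represent exactly the finite $k^s$-runs, with positions $\sigma\in\{1,\dots,k\}^s$. At a clash, a copy of Left and a copy of Right are attached to the same hubs, which gives a match of $p$.

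Conversely, suppose $q^+$ has a match $h$ in such a padded expansion. Ignore the safety atoms. The expansion has a homomorphism $\pi$ to $p^+$, which sends the hubs for $z_i$ to $z_i$ and each copied variable to its original. Since $q$ is condensed, the matched member is $p^+$.

The query $p^+$ is a core. Indeed, each of its endomorphisms restricts to an automorphism of $p$, which permutes the atoms and hence the padding variables. So $\pi h$ is an automorphism. After composing $h$ with its inverse, we may assume that $\pi h$ is the identity.

Each variable of $A$ is now mapped to its own copy in some copy of Left. That element occurs in no other copy. Since $A$ is connected and $N(A)=S$, a single copy of Left determines $h$ on $A\cup S$. Thus $h(S)$ is the selection of $\bar v$-hubs of some frame $F$ at a position $\sigma$ with $\mathrm{new}_F[\sigma]=1$.

By the same argument for $B$, $h(S)$ is the selection of $\bar u$-hubs of some frame $F'$ at a position $\sigma'$ with $\mathrm{old}_{F'}[\sigma']=0$. As $S\ne\emptyset$, the frame $F'$ is a child of $F$, and $\sigma=\sigma'$. This is a clash. Lemma C.2 completes the proof. ∎

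*Proof of Theorem 6.1.* Lemma D.1 gives both upper bounds. Suppose containment in a fixed $q$ is decidable in time $2^{O(m^{s-\delta})}$, where we may assume $0<\delta<1$. Choose an integer $a$ such that
$$(a+b+1)(s-\delta)<as-1.$$
By the time hierarchy theorem, some language is decidable in time $2^{O(n^{as})}$ but not in time $2^{O(n^{as-1})}$, where $n$ is the input length. By Proposition C.1, a well-founded machine accepts it in space $O(n^{as})$.

Apply Lemma D.2 with a sufficiently large $k=\Theta(n^a)$. The program has size $O(n^{a+b+1})$, so the language is decidable in time $2^{O(n^{as-1})}$. This contradiction proves item 1.

If containment for $\mathcal Q$ is decidable in time $2^{O(m^e)}$, then item 1 gives $\mathrm{sep}(q)\le e$ for every $q\in\mathcal Q$. This proves item 2. ∎

## References

[1] H. Andréka, I. Németi and J. van Benthem, *Modal languages and bounded fragments of predicate logic*, J. Philos. Logic, 27 (1998).

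[2] V. Bárány, G. Gottlob and M. Otto, *Querying the guarded fragment*, Log. Methods Comput. Sci., 10 (2014).

[3] P. Barceló, M. Romero and M. Y. Vardi, *Does query evaluation tractability help query containment?*, in Proc. PODS'14, ACM, 2014.

[4] V. Bouchitté and I. Todinca, *Treewidth and minimum fill-in: Grouping the minimal separators*, SIAM J. Comput., 31 (2001).

[5] P. Bourhis, M. Morak and A. Pieris, *Towards efficient reasoning under guarded-based disjunctive existential rules*, in Proc. MFCS'14, Springer, 2014.

[6] B. ten Cate and M. Franceschet, *Guarded fragments with constants*, J. Logic Lang. Inform., 14 (2005).

[7] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, *Alternation*, J. ACM, 28 (1981).

[8] S. Chaudhuri and M. Y. Vardi, *On the equivalence of recursive and nonrecursive Datalog programs*, J. Comput. Syst. Sci., 54 (1997).

[9] D. Figueira, S. Figueira and E. Pin, *PDL on steroids: On expressive extensions of PDL with intersection and converse*, in Proc. LICS'23, IEEE, 2023.

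[10] S. Göller, M. Lohrey and C. Lutz, *PDL with intersection and converse: Satisfiability and infinite-state model checking*, J. Symb. Logic, 74 (2009).

[11] E. Grädel, *On the restraining power of guards*, J. Symb. Logic, 64 (1999).

[12] M. Grohe, *The complexity of homomorphism and constraint satisfaction problems seen from the other side*, J. ACM, 54 (2007).

[13] M. Grohe, T. Schwentick and L. Segoufin, *When is the evaluation of conjunctive queries tractable?*, in Proc. STOC'01, ACM, 2001.

[14] C. Lutz, *The complexity of conjunctive query answering in expressive description logics*, in Proc. IJCAR'08, Springer, 2008.

[15] D. Marx, *Tractable hypergraph properties for constraint satisfaction and conjunctive queries*, J. ACM, 60 (2013).

[16] J. van Benthem, *Dynamic bits and pieces*, Research Report LP-97-01, Univ. Amsterdam, 1997.

[17] S. Zheng and R. A. Schmidt, *Querying guarded fragments via resolution*, arXiv:2002.02228, 2020.

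[18] S. Zheng and R. A. Schmidt, *Saturation-based Boolean conjunctive query answering and rewriting for the guarded quantification fragments*, arXiv:2208.05365, 2022.
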